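# The price of excluding blocking coalitions in Student-Project Allocation with ties is 3/2

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *Student-Project Allocation problem with lecturer preferences over Students including Ties* (SPA-ST), a stable matching may admit a *blocking coalition*. This is a permutation of projects among assigned students that benefits some student or lecturer and harms none, where lecturers compare their sets of students rank by rank. We ask how many students must be left unassigned in order to exclude such coalitions. When each lecturer offers one project, there is no loss. We show that a single lecturer with two projects can force the loss of almost a third of a maximum stable matching. We then give a polynomial-time algorithm that finds a stable and Pareto optimal (hence coalition-free) matching with at least two-thirds as many pairs as any stable matching. Finally, we show that finding a maximum coalition-free stable matching is NP-hard to approximate within $\frac32-\varepsilon$. Thus $\frac32$ is both the price of excluding coalitions and, unless P = NP, the best achievable constant approximation ratio.

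## 1 Introduction

### 1.1 Background and motivation

In SPA-ST, students rank projects, lecturers rank students, and both projects and lecturers have capacities [1, 3]. Because lists may contain ties, stable matchings can differ in size, and finding a largest one (MAX SPA-ST) is NP-hard [15]. Cooper and Manlove [3] gave a linear-time $\frac32$-approximation algorithm, extending that of Z. Király [14]. Csáji, T. Király and Yokoi [4] later obtained the same ratio under general matroid constraints.

MAX SPA-ST is NP-hard to approximate below $\frac{33}{29}$, and below $\frac43$ given the Unique Games Conjecture [17], a proof of which has recently been announced [16]. Hardness below $\frac32$ follows from a strong variant of that conjecture or from the Small Set Expansion Hypothesis [6].

At the end of their paper, Cooper and Manlove observe that a stable matching may admit a blocking coalition. They set coalitions aside on the grounds that permuting assignments does not alter the size of a matching. However, the permuted matching need not be stable, and restoring stability may alter its size. This suggests the following question.

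> How much smaller must a stable matching be if it is also to be coalition-free?

In the Hospitals-Residents problem with Ties (HRT), where each lecturer offers one project, there is no loss. Pareto improvements preserve stability there, and Erdil and Ergin [8] showed how to exhaust them in polynomial time.

Stable and Pareto optimal matchings are also known to exist in richer models: many-to-many markets [2, 10], markets with matroid constraints on one side [11], and markets with gross substitutes [13]. To our knowledge, the only size guarantee that this work provides in SPA-ST is the factor 2 that holds for every stable matching. The approximation algorithms of [3, 4], in turn, make no guarantee about coalitions.

### 1.2 Our contribution

Define the *price of excluding coalitions* for a class of instances as the supremum of the ratio between the size of a maximum stable matching and that of a maximum coalition-free stable matching. We prove the following.

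1. The price is at least $\frac32$, even if only one lecturer offers more than one project (Theorem 3).
2. A stable and Pareto optimal matching of at least two-thirds the size of a maximum stable matching can be found in polynomial time (Theorem 9). So the price is exactly $\frac32$, and the loss from approximation does not compound with the loss from excluding coalitions. The algorithm also handles an arbitrary matroid constraint for each lecturer. We do not retain the linear running time of [3].
3. For every $\varepsilon>0$, it is NP-hard to approximate a maximum coalition-free stable matching within $\frac32-\varepsilon$ (Theorem 10). The reduction is elementary and uses no PCP machinery. Deciding whether a given stable matching admits a blocking coalition is NP-complete (Theorem 11).
4. If student lists are strict, the price is 1 (Theorem 12). If lecturer lists are strict, it lies between $1+\frac1e$ and $\frac32$ (Theorem 13). We do not determine its exact value in this last case.

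The algorithm builds on two known ideas. Answering proposals by a maximum-weight matching computation comes from Kamiyama [10, 11] and from Domaniç, Lam and Plaxton [5]. Promoting a student who has exhausted their list comes from Király [14]. Our size analysis uses an ordered matroid in place of alternating paths, in the spirit of [4].

### 1.3 Structure of this paper

Section 2 contains definitions. Section 3 shows that coalitions cannot be removed for free. The algorithm is described in Section 4 and proved correct in Section 5. Section 6 gives the hardness results, Section 7 treats ties on one side, and Section 8 lists open problems.

## 2 Formal definitions

An instance of SPA-ST has $n_1$ students, together with projects and lecturers. Each project is offered by one lecturer, and every project and lecturer has a positive capacity. Each student ranks a non-empty set of *acceptable* projects. Each lecturer ranks the students who find one of that lecturer's projects acceptable. Lists may contain ties, which we write in parentheses. The value $\mathrm{rank}(a,a')$ is one more than the number of entries that $a$ strictly prefers to $a'$.

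A *pair* consists of a student and a project acceptable to them, and $m$ denotes the number of pairs. A set of pairs is *feasible* if it respects all project and lecturer capacities. A *matching* is a feasible set in which each student appears at most once. A project or lecturer is *full* if it is at capacity, and *undersubscribed* otherwise.

A pair $(s,p)$ is *desired* in a matching $M$ if $s$ is unassigned or strictly prefers $p$ to their project in $M$. Let $l$ offer $p$. Following [1, 3], a desired pair $(s,p)$ *blocks* $M$ if one of the following holds:

- $p$ and $l$ are undersubscribed;
- $p$ is undersubscribed, $l$ is full, and $s$ is either assigned to $l$ already or strictly preferred by $l$ to one of $l$'s students;
- $p$ is full and $l$ strictly prefers $s$ to one of the students of $p$.

A matching is *stable* if no pair blocks it.

Blocking coalitions are described informally in [3], so we now fix a definition. A student is *no worse off* in $M'$ than in $M$ if they are unassigned in $M$ or have a project at least as good in $M'$. A lecturer is *no worse off* if there is an injection from their students in $M$ to their students in $M'$ that maps each student to one at least as good. An agent is *better off* if they are no worse off and the converse fails.

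We say that $M'$ *dominates* $M$ if every student and lecturer is no worse off and at least one is better off. Domination is a strict partial order, and an undominated matching is *Pareto optimal*. A *blocking coalition* of $M$ is a permutation of projects among assigned students that produces a matching dominating $M$. A matching without one is *coalition-free*. Every Pareto optimal matching is coalition-free.

The feasible sets are the independent sets of a laminar matroid, in which every circuit belongs to a single lecturer. The words *span* and *circuit* refer to this matroid. Let $K=mn_1+1$, and give each pair the positive integer weight
$$w(s,p)=K-\mathrm{rank}(l,s),\qquad\text{where $l$ offers $p$.}$$

**Lemma 1.** *Let $f=(s,p)$ be desired in a matching $M$.*

*(a) The pair $f$ blocks $M$ if and only if either $M+f$ is feasible, or $M+f-f'$ is feasible for some $f'\in M$ of the same lecturer such that $w(f')<w(f)$ or $f'$ contains $s$.*

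*(b) If $M$ is stable, then $f$ is spanned by the pairs of $M$ of weight at least $w(f)$.*

*Proof.* (a) The set $M+f$ is feasible exactly when $p$ and its lecturer are undersubscribed. If $p$ is full, feasibility is restored exactly by removing a pair of $p$. If only the lecturer is full, it is restored exactly by removing a pair of that lecturer. These are the three cases of the definition.

(b) By (a), $M+f$ contains a circuit, which is unique and contains $f$. For every other member $f'$ of it, $M+f-f'$ is feasible, so $w(f')\ge w(f)$. ∎

**Lemma 2.** *If $M'$ dominates $M$, then $w(M')\ge w(M)$. If equality holds, then some student is better off.*

*Proof.* Sum the weights along the lecturers' injections. Equality forces each injection to be a rank-preserving bijection, in which case no lecturer is better off. ∎

## 3 Excluding coalitions can cost a third

A natural approach is to compute a large stable matching and then remove its coalitions, as in HRT. The following instance $I_k$ shows that no such procedure can preserve size.

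For $1\le i\le k$ there are three students, with these lists:
$$x_i:\ u_i\ \ p\ \ v_i\qquad\qquad y_i:\ (u_i\ \ q)\qquad\qquad z_i:\ p\ \ q.$$

| Lecturer | Capacity | Projects (capacity) | Preference list |
|---|---|---|---|
| $l$ | $k+1$ | $p$ (1), $q$ ($k$) | $y_1\cdots y_k\ \ x_1\cdots x_k\ \ z_1\cdots z_k$ |
| $l_i'$ | 1 | $u_i$ (1) | $(x_i\ \ y_i)$ |
| $l_i''$ | 1 | $v_i$ (1) | $x_i$ |

**Theorem 3.** *Instance $I_k$ has a stable matching of size $3k$, but each of its coalition-free stable matchings has size at most $2k+1$.*

*Proof.* Assign $x_1$ to $p$, every other $x_i$ to $v_i$, every $y_i$ to $u_i$, and every $z_i$ to $q$. The pairs $(x_i,u_i)$ do not block, because $l_i'$ is indifferent. Every other desired pair involves $p$, which holds a better student. So this matching is stable, and it has size $3k$.

Now let $M$ be stable and coalition-free, and suppose that $(x_i,p)\in M$. Since $(x_i,u_i)$ does not block, $u_i$ holds $y_i$. Some $z_j$ is assigned to $q$, since otherwise $q$ and $l$ would be undersubscribed and $(z_1,q)$ would block.

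Move $x_i$ to $u_i$, $y_i$ to $q$, and $z_j$ to $p$. Students $x_i$ and $z_j$ are better off, while $y_i$ and $l_i'$ are indifferent. Lecturer $l$ exchanges $x_i$ for the better student $y_i$. This is a blocking coalition, a contradiction.

Hence either $p$ is empty, in which case $l$ is undersubscribed, or $p$ holds some $z_j$. In both cases a student $x_i$ assigned to $v_i$ would block with $p$. So every $v_i$ is empty, and the other projects have total capacity $2k+1$. ∎

## 4 3/2-approximation algorithm

### 4.1 Introduction and preliminary definitions

Suppose that the list of student $s$ consists of $t$ ties, where an untied project counts as a tie of length one. Then $s$ has a sequence of $t+1$ *bids*. For $i\le t$, the $i$th bid contains the pairs $(s,p)$ with $p$ in one of the first $i$ ties. The final bid contains all pairs of $s$ and is called *promoted*. Bids are distinct objects even when they contain the same pairs, and there are at most $2m$ of them.

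Number all bids $1,2,\dots$, with the promoted bids first. Bid number $j$ has *bonus* $2^{-j}$, and we write $\beta(b)$ for the bonus of bid $b$.

An *allocation* for a set $\mathcal B$ of bids *serves* some of them by giving each one of its own pairs. The pairs given must be distinct and form a feasible set. A student may appear more than once, through different bids. The *value* of an allocation is the weight of its pairs plus the bonuses of the bids it serves. Let $F(\mathcal B)$ be the maximum value, and call an allocation *optimal* if it attains $F(\mathcal B)$.

The fractional part of a value identifies the served bids, so all optimal allocations serve the same bids. The other bids of $\mathcal B$ are *rejected in* $\mathcal B$. Equivalently, $b\in\mathcal B$ is rejected if and only if $F(\mathcal B-b)=F(\mathcal B)$.

### 4.2 Description of the algorithm

A student's *latest* bid is the last of their bids to have entered $\mathcal B$.

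**Algorithm 1** (Pareto-SPA-ST-Approx)

1. Let $\mathcal B$ consist of the first bid of every student.
2. While some student's latest bid is rejected in $\mathcal B$ and is not promoted, add that student's next bid to $\mathcal B$.
3. Among the optimal allocations for $\mathcal B$, choose one that minimises the sum of $\mathrm{rank}(s,p)$ over its pairs $(s,p)$.
4. Return its set $M$ of pairs.

The constant $K$ gives the number of pairs precedence over lecturer preferences. The bonuses settle ties in favour of students who have run out of alternatives.

### 4.3 Example execution of the algorithm

In $I_k$, the optimal allocation for the first bids gives $u_i$ to $x_i$, $q$ to every $y_i$, and $p$ to $z_1$. Each other $z_j$ then makes a second bid and a promoted bid. Both are rejected, since $l$ prefers all the students already held. The output has size $2k+1$, which is best possible by Theorem 3.

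## 5 3/2-approximation algorithm correctness proofs

### 5.1 Proofs of preliminary results

We first show that rejections are permanent. This is a standard substitutes property (compare [5, Lemma 4]), and we include a proof for completeness.

**Lemma 4.** *If $b$ is rejected in $\mathcal A$ and $\mathcal A\subseteq\mathcal B$, then $b$ is rejected in $\mathcal B$.*

*Proof.* Allocations for a set $\mathcal C$ of bids are the common independent sets of two matroids on $\{(c,f):c\in\mathcal C,\ f\in c\}$. The first allows one element per bid. The second is the feasibility matroid, with copies of the same pair made parallel.

The intersection of two matroid independence polytopes is integral [7]. Hence $F(\mathcal C)$ is the maximum of $\sum(w(f)+\beta(c))\,\xi_{cf}$ subject to
$$\xi\ge0,\qquad \sum_f\xi_{cf}\le1\ \text{ for all } c,\qquad \sum_c\xi_{cf}\le\eta_f\ \text{ for all } f,$$
where $\eta$ ranges over the convex hull of the feasible sets. Dualising the last family of constraints gives
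$$F(\mathcal C)=\min_{\pi\ge0}\Big(h(\pi)+\sum_{c\in\mathcal C}g_c(\pi)\Big),\qquad g_c(\pi)=\max\Big(0,\ \max_{f\in c}\big(w(f)+\beta(c)-\pi_f\big)\Big).$$
Here $h(\pi)$ is the maximum $\pi$-weight of a feasible set. By the greedy algorithm, $h(\pi)=\int_0^\infty\rho(\{f:\pi_f>t\})\,dt$, where $\rho$ is the matroid rank function.

Let $\pi$ and $\pi'$ be minimisers for sets $\mathcal C$ and $\mathcal C'$. Let $\pi^+$ and $\pi^-$ be their coordinatewise maximum and minimum. Submodularity of $\rho$ gives $h(\pi^+)+h(\pi^-)\le h(\pi)+h(\pi')$. Also,
$$g_c(\pi^+)\le\min(g_c(\pi),g_c(\pi')),\qquad g_c(\pi^-)=\max(g_c(\pi),g_c(\pi')).$$
Using $\pi^+$ for the union and $\pi^-$ for the intersection, we obtain
$$F(\mathcal C\cup\mathcal C')+F(\mathcal C\cap\mathcal C')\le F(\mathcal C)+F(\mathcal C').$$
Take $\mathcal C=\mathcal A$ and $\mathcal C'=\mathcal B-b$. Since $F(\mathcal A-b)=F(\mathcal A)$, we get $F(\mathcal B)\le F(\mathcal B-b)$. The reverse inequality is trivial. ∎

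In the rest of this section, $\mathcal B$ is the final set of bids and $M$ is the output.

**Lemma 5.** *(a) $M$ is a matching. Each assigned student is served through their latest bid only. The latest bid of each unassigned student is promoted.*

*(b) No allocation for $\mathcal B$ has more than $|M|$ pairs.*

*Proof.* (a) Every bid other than a latest bid was rejected at some point, and it remains rejected by Lemma 4. The last statement follows from the termination of Step 2.

(b) An allocation with $j$ pairs, where $|M|<j\le m$, has value at least $jK-mn_1\ge|M|K+1$. The value of $M$ is smaller than this. ∎

### 5.2 Stability

**Lemma 6.** *$M$ is stable.*

*Proof.* Let $f=(s,p)$ be desired in $M$. Then $f$ lies in an unserved bid $b\in\mathcal B$. If $s$ is unassigned, take the promoted bid. Otherwise take the first bid of $s$ that contains $f$. This bid does not contain the pair of $s$ in $M$, so it precedes the latest bid.

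We rule out each case of Lemma 1(a). Suppose that $M+f$ is feasible, or that $M+f-f'$ is feasible with $w(f')<w(f)$. Then giving $f$ to $b$ gains at least 1 in weight and loses less than 1 in bonus, contradicting optimality.

Suppose instead that $M+f-f'$ is feasible, where $f'$ contains $s$ and has the same lecturer as $f$. Then $w(f')=w(f)$, and the latest bid of $s$ contains $f$. Giving that bid $f$ in place of $f'$ preserves the value and lowers the rank sum, contradicting Step 3. ∎

### 5.3 Pareto optimality

**Lemma 7.** *$M$ is Pareto optimal.*

*Proof.* Suppose that $M'$ dominates $M$. The latest bid of a student assigned in $M$ contains every pair that they like at least as much. The latest bid of any other student contains all their pairs. So $M'$ is an allocation for $\mathcal B$ through latest bids, and it serves every bid that $M$ serves.

By Lemma 2, $w(M')\ge w(M)$. Optimality of $M$ therefore forces equal weights and equal sets of assigned students. By Lemma 2 again, some student is better off. Thus $M'$ is an optimal allocation with a smaller rank sum, contradicting Step 3. ∎

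### 5.4 Time complexity and termination

**Lemma 8.** *Algorithm 1 runs in polynomial time.*

*Proof.* Step 2 adds at most $2m$ bids. Each optimal allocation solves a weighted matroid intersection problem with $O(m^2)$ elements and $O(m)$-bit weights, which takes polynomial time [9]. In SPA-ST this is a minimum-cost flow problem whose layers are the bids, pairs, projects and lecturers.

For Step 3, distinct values differ by at least $2^{-2m}$ and rank sums are at most $m^2$. It therefore suffices to multiply values by $2^{2m}(m^2+1)$, subtract the ranks, and optimise once more. ∎

### 5.5 Performance guarantee

**Theorem 9.** *Algorithm 1 returns, in polynomial time, a stable and Pareto optimal matching $M$ such that $|M|\ge\frac23|N|$ for every stable matching $N$.*

*Proof.* By Lemmas 6–8, only the size bound remains. Define two subsets of $N$:

- $A$ consists of the pairs whose student is unassigned in $M$;
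- $Z$ consists of the pairs that are not in their student's latest bid.

The students of $N\setminus A$ are assigned in $M$. The set $N\setminus Z$ is an allocation for $\mathcal B$, so Lemma 5(b) applies to it. Hence
$$|N|-|A|\le|M|\qquad\text{and}\qquad|N|-|Z|\le|M|.\tag{1}$$
It remains to show that $|A|+|Z|\le|M|$.

The latest bid of a student of $Z$ is not promoted. By Lemma 5(a), that student is assigned in $M$, necessarily to a project that they strictly prefer to their project in $N$. Let $Z'$ be the set of pairs of these students in $M$. Then $|Z'|=|Z|$, $Z'\subseteq M\setminus N$ and $A\subseteq N\setminus M$.

Order $M\cup N$ by decreasing weight. Among pairs of equal weight, put $M\setminus Z'$ first, then $N\setminus M$, and then $Z'$. We claim that every $f\in A\cup Z'$ is spanned by earlier pairs.

- Let $f\in Z'$. Then $f$ is desired in $N$. By Lemma 1(b), it is spanned by pairs of $N$ of weight at least $w(f)$, and all of these precede it.
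- Let $f\in A$. Then $f$ lies in an unserved promoted bid, so $M+f$ is infeasible. Let $f'\ne f$ belong to its circuit. Replacing $f'$ by $f$ cannot increase the value, so $w(f')\ge w(f)$. If the weights are equal, then the bid holding $f'$ has the larger bonus. That bid is then promoted, so $f'\notin Z'$. In either case $f'$ precedes $f$.

By induction along the order, $(M\cup N)\setminus(A\cup Z')$ spans $M\cup N$. Since $N$ is feasible, this spanning set has at least $|N|$ members. Thus $|N|\le|M|+|N|-|A|-|Z|$, which gives $|A|+|Z|\le|M|$. Adding this to the two inequalities in (1) yields $2|N|\le3|M|$. ∎

Theorems 3 and 9 together show that the price of excluding coalitions is exactly $\frac32$.

The proof of Theorem 9 uses capacities only through Lemma 1 and the matroid property. The theorem therefore also holds when each lecturer has an arbitrary matroid on their pairs, given by an independence oracle, and Lemma 1(a) is taken as the definition of a blocking pair.

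## 6 Hardness results

The loss in $I_k$ disappears if one extra student occupies $p$. This lets us turn an NP-complete decision into a gap of almost $\frac32$.

**Theorem 10.** *For every $\varepsilon>0$, it is NP-hard to approximate a maximum coalition-free stable matching within $\frac32-\varepsilon$. The same holds for a maximum Pareto optimal stable matching.*

*Proof.* The following problem is NP-complete [15]: given a stable marriage instance $J$ with ties and incomplete lists, with $n$ men and $n$ women, decide whether it has a stable matching of size $n$. Regard each man as a student, and each woman as a lecturer of capacity 1 who offers one project of capacity 1.

Take the disjoint union of $J$ and $I_k$, where $k=\lceil(n+1)/\varepsilon\rceil$. Add a student $s^*$ whose list is all projects of $J$ in any strict order, followed by $p$. The lecturers of $J$ rank $s^*$ strictly last, and $l$ ranks $s^*$ strictly first.

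Suppose that $J$ has a stable matching of size $n$. Extend it by $(s^*,p)$ and all pairs $(x_i,v_i)$, $(y_i,u_i)$ and $(z_i,q)$, and call the result $N$. It is stable and assigns all $n+3k+1$ students. Let $M$ be a Pareto optimal matching that equals or dominates $N$.

No lecturer of $J$ can take $s^*$ without losing, so $s^*$ remains at $p$ in $M$. Each $v_i$ must keep $x_i$, and hence each $u_i$ keeps $y_i$. Each $z_i$ remains at $q$. So $M$ differs from $N$ only within $J$. There, all capacities are 1 and nobody is worse off, so a pair blocking $M$ would also block $N$. Thus $M$ is stable and Pareto optimal, and has size $n+3k+1$.

Suppose instead that $J$ has no stable matching of size $n$, and let $M$ be stable and coalition-free. If $s^*$ were not assigned within $J$, stability would force all $n$ projects of $J$ to be full, giving a stable matching of $J$ of size $n$. So $s^*$ is assigned within $J$. The restriction of $M$ to $I_k$ is then stable and coalition-free in $I_k$, and Theorem 3 gives $|M|\le n+2k+1$.

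Finally, $(n+3k+1)/(n+2k+1)>\frac32-\varepsilon$. ∎

Although Algorithm 1 constructs a coalition-free stable matching, recognising one is hard.

**Theorem 11.** *Deciding whether a given stable matching admits a blocking coalition is NP-complete, even if lecturer lists are strict and lecturer capacities are at most 2.*

*Proof.* Domination can be checked by sorting ranks, so the problem is in NP. Given a 3-SAT formula, build a digraph from a series of sections, one for each variable and one for each clause. The end vertex of each section is the start vertex of the next, and a return arc joins the last vertex to the first.

- A variable section has two parallel paths, one for each literal. The path of a literal has a spare internal vertex, and an internal vertex $a'_o$ for each occurrence $o$ of that literal.
- A clause section has one path for each occurrence $o$ in the clause, with a single internal vertex $a_o$.

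Each vertex represents a student and a project of capacity 1, and $M$ matches these two. A student's list is one tie, containing their own project and those of their out-neighbours. No pair is desired, so $M$ is stable.

For each occurrence $o$, a lecturer of capacity 2 offers $a_o$ and $a'_o$. Let $c_o$ and $c'_o$ be the respective unique in-neighbours of these vertices. The lecturer's list is $c'_o\ \ a_o\ \ c_o\ \ a'_o$. Every other project has its own lecturer of capacity 1, with a strict list that ends with its student in $M$.

Every directed cycle uses the return arc. So a non-trivial permutation corresponds to a single cycle, which chooses a literal for each variable and an occurrence for each clause. The lecturer of the first vertex gains. A lecturer is harmed exactly when the cycle passes through their $a_o$ but not their $a'_o$. Hence a blocking coalition exists if and only if the formula is satisfiable. ∎

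## 7 Ties on one side

Instance $I_k$ has ties on both sides. We now show that ties in student lists are necessary for any loss, and that they alone can force a substantial one.

### 7.1 Strict student lists

**Theorem 12.** *Suppose that student lists are strict and $N$ is stable. Then every Pareto optimal matching $M$ that dominates $N$ is stable. Hence the price of excluding coalitions is 1.*

*Proof.* Let $D$ be the set of pairs desired in $N$. Strictness gives $M\subseteq N\cup D$. By Lemma 1(b), the greedy algorithm on $N\cup D$ returns $N$ when ties are broken in favour of $N$. So $N$ is a maximum-weight feasible subset of $N\cup D$, and by Lemma 2 so is $M$.

Every pair desired in $M$ belongs to $D$. By Lemma 1(a), such a pair can therefore block $M$ only by moving a student to a better project of the same lecturer. That move would produce a matching dominating $M$. So $M$ is stable, and $|M|\ge|N|$ because no student is worse off. ∎

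### 7.2 Strict lecturer lists

**Theorem 13.** *For instances with strict lecturer lists, the price of excluding coalitions is at least $1+\frac1e$ and at most $\frac32$.*

*Proof.* The upper bound follows from Theorem 9. For the lower bound, let $n\ge2$, $r=n^n$ and $\mu=\lfloor n^2/e\rfloor$. There are $n$ *main* lecturers $l_1,\dots,l_n$, each of capacity $(r+1)n$. Lecturer $l_i$ offers projects $p_{i1},\dots,p_{in}$ of capacity $r$, and a project $q_i$ of capacity $(r+1)n$. The students are as follows.

- For all $i,g\in\{1,\dots,n\}$, there are $r$ *locals* of $l_i$ of *grade* $g$. Their list is one tie, containing $p_{ig}$ and every $q_{i'}$ with $i'\ne i$.
- For all $i$ and $g$, there is one *helper* of grade $g$, with list $p_{ig}\ \ q_i$.
- For each vector $\gamma\in\{1,\dots,n\}^n$, there are $\mu$ *outsiders*. Each has list $p_{1\gamma_1}\cdots p_{n\gamma_n}$, followed by a private project with its own lecturer. Such an outsider has grade $\gamma_i$ with $l_i$.

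Lecturer $l_i$ prefers smaller grades. Within a grade, the order is other lecturers' locals, then $l_i$'s own locals, then outsiders, then the helper. Remaining ties are broken arbitrarily.

Assign each local to their project $p_{ig}$, each helper to their project $q_i$, and each outsider to their private project. Every desired project is full of better students. So this matching is stable, and its size is $(r+1)n^2+r\mu$.

Let $M$ be stable and coalition-free. Call an outsider *left over* if they are not assigned to a main lecturer, and let $t$ be the number of such outsiders. Then $|M|\le(r+1)n^2+t$. We show that
$$t\le rn(2+\ln n),\tag{2}$$
from which the theorem follows as $n\to\infty$. We may assume that $t\ge rn$.

*Step 1: the left-over outsiders cover most grades.* They have at least $t/\mu\ge n^n/n$ distinct vectors. Let $m_i$ be the number of grades that none of them has with $l_i$. Then $\prod_i(1-m_i/n)\ge1/n$, so $\sum_i m_i\le n\ln n$.

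*Step 2: the lecturers cannot all be filled from the best grades.* Let $g_i$ be the largest grade among $l_i$'s students if $l_i$ is full, and let $g_i=n$ otherwise. Renumber the lecturers so that $g_1\le\dots\le g_n$, and put $S_j=\sum_{i\le j}(n-g_i)$.

We claim that $S_j\le ng_j$. This is clear if $g_j=n$. Otherwise each $l_i$ with $i\le j$ is full, and holds at most $rg_i$ outsiders and $g_i$ helpers. It therefore holds at least $r(n-g_i)$ locals, all of grade at most $g_j$. There are only $rng_j$ such locals in the instance, which proves the claim.

Substituting $g_j=n-S_j+S_{j-1}$ gives $n^2-S_j\ge\frac n{n+1}(n^2-S_{j-1})$, a recurrence familiar from online bipartite matching [12]. Hence
$$\sum_i g_i=n^2-S_n\ge n^2\Big(\frac n{n+1}\Big)^n\ge\frac{n^2}e.$$

*Step 3: many projects are full of outsiders.* Call $p_{ig}$ *contested* if $g<g_i$ and some left-over outsider has grade $g$ with $l_i$. By Steps 1 and 2, at least $n^2/e-n-n\ln n$ projects are contested.

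If $p_{ig}$ is contested, then $l_i$ is undersubscribed or has a student of grade greater than $g$. Since the left-over outsider does not block, $p_{ig}$ is full and does not hold its helper. That helper is assigned to $q_i$, as otherwise they would block with $q_i$.

Suppose that two contested projects $p_{ig}$ and $p_{i'g}$ each hold a local. Move the first local to $q_{i'}$ and the second to $q_i$, and move the two helpers to $p_{ig}$ and $p_{i'g}$. The locals are indifferent, while both helpers and both lecturers gain. This is a blocking coalition.

So at most one contested project per grade holds a local, and every other contested project holds $r$ outsiders. Therefore
$$t\le r\mu-r\big(n^2/e-2n-n\ln n\big)\le rn(2+\ln n),$$
which is (2). ∎

## 8 Future work

We have determined the price of excluding coalitions in SPA-ST, and the approximability of the associated maximisation problem. For strict lecturer lists, the exact price between $1+\frac1e$ and $\frac32$ remains open.

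It would also be useful to reduce the number of flow computations in Algorithm 1, and to measure how much excluding coalitions costs on randomly generated instances such as those of [3].
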